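\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\sn}{\sum_{i=1}^n}
\newcommand{\uf}{\underline{f}}
\newcommand{\ro}{r_{\mathrm{ora}}}
\newcommand{\rl}{r_{\mathrm{las}}}

\begin{document}

\title{High-Dimensional Composite Quantile Regression:\\ A Short Proof of the Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moon and Zhou [{\it Electron. J. Statist.} {\bf 17} (2023) 2067--2119] analyzed convolution-smoothed composite quantile regression with iteratively reweighted $L_1$ penalties. With no moment condition on the noise, they showed that the first iterate converges at the rate $\sqrt{s\log(p)/n}$, and that later iterates reach the rate $\sqrt{(s+\log q)/n}$ once the nonzero coefficients exceed a multiple of $\sqrt{\log(p)/n}$. Here $s$ is the sparsity and $q$ the number of quantile levels. We give a short, self-contained proof of both statements. It rests on one deviation inequality for the values of the loss, whose proof reduces to maximizing a quadratic. Restricted strong convexity of the empirical loss, Talagrand's concentration inequality, covering arguments, cone conditions and bounds on the number of false discoveries are not needed. The proof also removes the term $\log q$ and the lower bound on the bandwidth, so it applies to the unsmoothed estimator as well.
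\end{abstract}

\section{Introduction}

In the linear model $y=x\T\beta^*+\varepsilon$ with $n$ observations, $p$ covariates and $s\ll n$ nonzero coefficients, $L_1$-penalized estimators typically have error of order $\sqrt{s\log(p)/n}$. An oracle that knows the support of $\beta^*$ attains $\sqrt{s/n}$. Folded concave penalties \citep{FL2001} are designed to close this gap when the signals are strong. They are commonly computed through a sequence of weighted $L_1$ problems \citep{ZL2008,Z2010}.

For heavy-tailed noise, a natural loss is that of composite quantile regression (CQR), which averages $q$ check functions \citep{ZY2008}. \citet{GZ2020} proved that reweighted CQR finds the oracle estimator when all nonzero coefficients are at least of order $\sqrt{s\log(p)/n}$. \citet{MZ2023} smoothed the loss by convolution, following \citet{FGH2021} and \citet{TWZ2022}. Their main result is that signals of order $\sqrt{\log(p)/n}$ already suffice for the near-oracle rate $\sqrt{(s+\log q)/n}$ (their Theorem~3.3), while the first iterate has the Lasso rate whatever the signals are (their Theorem~3.1).

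Their proof follows a scheme used by \citet{FLSZ2018}, \citet{PSZ2021} and \citet{TWZ2022}, which remains in use for related losses \citep{ZZY2026,AMO2026}. Its core is the restricted strong convexity (RSC) of the empirical loss on the intersection of a ball and a cone. Establishing RSC takes a truncation, Talagrand's concentration inequality, the contraction principle and a Bernstein-type maximal inequality. One must then bound the score vector in several norms, and show by induction that the sets of lightly penalized coordinates stay small, so that every iterate lies in the cone. The ball has radius proportional to the bandwidth $h$, which therefore cannot be too small.

In this paper we prove both theorems without RSC. We use only the curvature of the population loss. We compare the empirical loss with it on the whole parameter space, allowing an error made of a small quadratic term, the $L_1$ norm \emph{off the true support}, and a constant. After symmetrization and contraction, the required constant is bounded by the maximum of a function that separates over coordinates. This maximum is explicit, and it has order $s/n$. The comparison then bounds the error of every weighted Lasso at once, whatever its weights. Since no cone is involved, there is no need to count the coordinates with small weights, and the analysis of the iteration becomes a scalar recursion.

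The individual tools are known. Population curvature, contraction and localization by convexity were combined for the Lasso with Lipschitz losses by \citet{vdG2007,vdG2008}; see also \citet{BC2011} and \citet{CLL2020}. Subtracting a quadratic inside the supremum is the offset method of \citet{LRS2015}, who also evaluate the supremum explicitly for linear classes. The contraction step is the two-point argument of \citet[Theorem~4.12]{LT1991}. We project onto the span of the relevant covariates as in \citet{DHL2017}, linearize a squared norm with a Gaussian vector as in \citet{HKZ2012}, and pass from a convex comparison to a tail bound as in \citet{P2003}. The case distinction for the weights comes from the analysis of multi-stage relaxation \citep{Z2010,FLSZ2018}. Our contribution is the choice of offset, and the observation that the resulting inequality replaces the RSC property, the score bounds and the cone induction together. None of these works is invoked in the proofs.

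Section~\ref{sec:2} defines the estimators. Section~\ref{sec:3} states the results and checks that they contain the two theorems of Moon and Zhou, whose numbering we take from arXiv:2208.09817. Their strong oracle property (Theorem~3.5) is a separate result under additional conditions and is not treated here. Complete proofs are in the appendix.

\section{Sparse composite quantile regression}\label{sec:2}

\subsection{Preliminaries}

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)\in\RR^p\times\RR$, where $p\ge2$ and
\[
y=x\T\beta^*+\varepsilon .
\]
The noise $\varepsilon$ is independent of $x$ and absorbs the intercept. It has distribution function $F$ and density $f$. As in \citet{MZ2023}, the covariates are centered. Their covariance matrix $\Sigma$ has smallest eigenvalue $\gamma_p$ and largest diagonal entry $\sigma_x^2\ge\gamma_p$. The support $\cS$ of $\beta^*$ has size $s\ge1$. We fix levels $0<\tau_1<\dots<\tau_q<1$ and put $\alpha_k^*=F^{-1}(\tau_k)$.

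\subsection{The reweighted smoothed estimator}

Let $\rho_\tau(u)=u\{\tau-1(u<0)\}$, and let $Z$ be a random variable, independent of the data, whose density $K$ is symmetric. For a bandwidth $h\ge0$, the smoothed composite loss is
\[
\hat Q_h(\alpha,\beta)=\frac1{nq}\sn\sum_{k=1}^q\ell_{h,k}(y_i-\alpha_k-x_i\T\beta),
\qquad \ell_{h,k}(u)=\EE\rho_{\tau_k}(u+hZ).
\]
Each $\ell_{h,k}$ is convex and $1$-Lipschitz. The choice $h=0$ gives ordinary CQR. For weights $w\in[0,\infty)^p$, consider the problem
\begin{equation}\label{weighted}
\min_{\alpha\in\RR^q,\ \beta\in\RR^p}\Big\{\hat Q_h(\alpha,\beta)+\sum_{j=1}^pw_j|\beta_j|\Big\}.
\end{equation}
The minimum is attained, because the objective is a continuous coercive function of the residuals and the products $w_j\beta_j$. Given $\lambda>0$ and the derivative $P'$ of a penalty function, set $\hat\beta^0=0$. For $t\ge1$, let $(\hat\alpha^t,\hat\beta^t)$ be any solution of \eqref{weighted} with
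\[
w_j=\lambda P'(|\hat\beta_j^{t-1}|/\lambda).
\]

\section{Statistical analysis}\label{sec:3}

We keep the labels (A1)--(A5) of \citet{MZ2023}, but retain only the parts of their conditions that are needed. Their upper bound on the bandwidth is included in (A2).

\subsection{Smoothing bias}

\begin{itemize}
\item[(A1)] The density $f$ is $l_0$-Lipschitz, and $f(\alpha_k^*)\ge\uf>0$ for every $k$.
\item[(A2)] The moment $\kappa_2=\EE Z^2$ is finite, and $0\le h\le\uf/(4l_0\kappa_2^{1/2})$.
\end{itemize}

At the population level, smoothing replaces $\varepsilon$ by $\varepsilon+hZ$. Write $F_h$ and $f_h$ for the distribution function and density of this sum.

\begin{proposition}\label{prop:bias}
Under (A1) and (A2), the equation $F_h(u)=\tau_k$ has a unique solution $\alpha_{h,k}^*$. It satisfies $|\alpha^*_{h,k}-\alpha_k^*|\le l_0\kappa_2h^2/\uf$ and $f_h(\alpha_{h,k}^*)\ge11\uf/16$.
\end{proposition}

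The equations $F_h(\alpha^*_{h,k})=\tau_k$ are the first-order conditions for the smoothed population intercepts. Thus $\alpha_h^*=(\alpha_{h,k}^*)_{k\le q}$ is the vector so denoted by Moon and Zhou.

\subsection{Oracle rate of convergence}

For an affine function $U(x)=d+x\T\Delta$, put $\|U\|^2=\EE U(x)^2=d^2+\Delta\T\Sigma\Delta$.

\begin{itemize}
\item[(A3)] We have $\gamma_p>0$. For some $\nu_0,c_0\ge1$, every affine $U$ with $\|U\|=1$ satisfies $\PP(|U(x)|\ge\nu_0u)\le c_0e^{-u^2/2}$ for all $u\ge0$. We write $\nu=\sqrt{2c_0}\,\nu_0$.
\item[(A4)] The function $P':[0,\infty)\to[0,1]$ is non-increasing, and $P'(0)=1$.
\item[(A5)] There is a finite $a_*\ge 0$ such that $P'(u)=0$ for all $u>a_*$.
\end{itemize}

For $\theta=(\delta,\Delta)\in\RR^q\times\RR^p$, define
\begin{gather*}
\|\theta\|^2=q^{-1}\|\delta\|_2^2+\Delta\T\Sigma\Delta,\\
\hat L(\theta)=\hat Q_h(\alpha_h^*+\delta,\beta^*+\Delta)-\hat Q_h(\alpha_h^*,\beta^*),\qquad L(\theta)=\EE\hat L(\theta).
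\end{gather*}
Since the loss is Lipschitz, $L$ is finite without any moment condition on $\varepsilon$. The error of the $t$-th iterate is $\theta^t=(\hat\alpha^t-\alpha_h^*,\hat\beta^t-\beta^*)$. Our bounds involve a minimal penalty level, a radius of curvature, and the Lasso and oracle rates:
\begin{align*}
\lambda_0&=4\nu\sigma_x\sqrt{\frac{2\log(2p)}{n}}, & R&=\frac{\uf}{8l_0\nu^2\sqrt q},\\
\rl&=\frac{4\sqrt s\,\lambda}{\uf\sqrt{\gamma_p}}, & \ro(z)&=\frac{28\nu\sigma_x}{\uf\sqrt{\gamma_p}}\sqrt{\frac{s+z}{n}} .
\end{align*}

A Taylor expansion shows that the population loss grows quadratically near zero.

\begin{proposition}\label{prop:growth}
Under (A1)--(A3), $L(\theta)\ge\frac5{16}\uf\,\|\theta\|^2$ whenever $\|\theta\|\le R$.
\end{proposition}

The next proposition is the only probabilistic step. The only property of the loss that its proof uses is Lipschitz continuity, which is why the bandwidth does not appear.

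\begin{proposition}\label{prop:dev}
Assume (A1)--(A3) and let $z\ge0$. Let $\cE_z$ be the event that
\begin{equation}\label{dev}
L(\theta)-\hat L(\theta)\le\frac{\uf}{16}\|\theta\|^2+\lambda_0\|\Delta_{\cS^c}\|_1+\frac{\uf}4\ro(z)^2
\quad\text{for all }\theta\in\RR^{q+p}.
\end{equation}
Then $\PP(\cE_z)\ge1-1/(2p)-e^{-(s+z)}$.
\end{proposition}

In view of \eqref{dev}, ideal weights vanish on $\cS$ and are at least $\lambda_0$ elsewhere. The error of a weighted Lasso is controlled by the Euclidean distance from its weights to this ideal set. The following lemma is deterministic, so the weights may depend on the data.

\begin{lemma}\label{lem:step}
Assume (A1)--(A3). Given $w\in[0,\infty)^p$, let $v_j=w_j$ for $j\in\cS$ and $v_j=(\lambda_0-w_j)_+$ for $j\notin\cS$. If $\cE_z$ occurs and
\[
B:=\ro(z)+\frac{4\|v\|_2}{\uf\sqrt{\gamma_p}}<R,
\]
then every solution $(\hat\alpha,\hat\beta)$ of \eqref{weighted} satisfies $\|(\hat\alpha-\alpha_h^*,\hat\beta-\beta^*)\|\le B$.
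\end{lemma}

Applying the lemma along the iteration gives the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $\lambda\ge\lambda_0$ and $3\rl\le R$, then $\|\theta^1\|\le3\rl$ with probability at least $1-1/p$.
\item[(ii)] Assume also (A5), and suppose that for some $a_0>0$,
\begin{equation}\label{conds}
\begin{gathered}
\eta:=\frac4{a_0\gamma_p\uf}<1,\qquad P'(a_0)\lambda\ge\lambda_0,\\
3\rl\le(1-\eta)R,\qquad \min_{j\in\cS}|\beta_j^*|\ge(a_0+a_*)\lambda .
\end{gathered}
\end{equation}
Then for each $z\ge0$, with probability at least $1-1/p-e^{-(s+z)}$,
\begin{equation}\label{path}
\|\theta^t\|\le\eta^{t-1}\rl+\frac{\ro(z)}{1-\eta}\qquad\text{for all }t\ge1.
\end{equation}
On the same event, for all $t\ge1+\log\log(2p)/\{2\log(1/\eta)\}$,
\begin{equation}\label{final}
\|\hat\beta^t-\beta^*\|_2\le\frac{C\,\ro(z)}{\sqrt{\gamma_p}},\qquad
\|\hat\alpha^t-\alpha^*\|_2\le\sqrt q\,\Big\{C\,\ro(z)+\frac{l_0\kappa_2h^2}{\uf}\Big\},
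\end{equation}
where $C=\lambda/\lambda_0+1/(1-\eta)$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) contain Theorems~3.1 and~3.3 of \citet{MZ2023}, respectively. We first check that their hypotheses imply ours.
\begin{itemize}
\item \emph{Penalty level.} They take $\lambda\asymp\nu_0\sigma_x\sqrt{\log(2p)/n}$, which is the order of $\lambda_0$. The value used in their proof of Theorem~3.3 is $\lambda_0/P'(a_0)$ with $c_0$ set to one.
\item \emph{Bandwidth and sample size.} They require $\sqrt{sq\log(2p)/n}\lesssim h\lesssim\uf/l_0$. The upper bound, made explicit in their Proposition~3.3, gives (A2). The two bounds together give $n\gtrsim sq\log(2p)$, which is our condition on $\rl/R$.
\item \emph{Contraction factor.} With $\underline\kappa=\min_{|u|\le1}K(u)$, they assume that
\[
\delta_{\rm MZ}:=\sqrt{4+2P'(a_0)^2}\big/(a_0\gamma_p\underline\kappa\uf)<1,
\]
and they take $t\gtrsim\log\log(2p)/\log(1/\delta_{\rm MZ})$. As $K$ integrates to one, $\underline\kappa\le1/2$. Hence $\eta\le\delta_{\rm MZ}$, and their number of iterations suffices.
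\item \emph{Signal strength.} They assume $\min_{j\in\cS}|\beta^*_j|\ge(a_0+a_1)\lambda$ for some $a_1\ge a_*$.
\end{itemize}
Their Theorem~3.1 concludes that $\|\theta^1\|\lesssim\uf^{-1}\sqrt s\,\lambda$ with probability at least $1-q/p$, which follows from (i). Their Theorem~3.3 concludes that
\[
\|\hat\beta^t-\beta^*\|_2\lesssim\frac1{\uf}\sqrt{\frac{s+\log q+z}{n}},\qquad
\|\hat\alpha^t-\alpha^*\|_2\lesssim\frac{\sqrt q}{\uf}\bigg(\sqrt{\frac{s+\log q+z}{n}}+h^2\bigg)
\]
with probability at least $1-q/p-2e^{-(s+z)}$. The bounds \eqref{final} give this without the term $\log q$ and with a smaller failure probability.

Theorem~\ref{thm:main} needs neither a positive kernel nor a lower bound on $h$. In particular, unsmoothed reweighted CQR attains the rate $\sqrt{s/n}$ for signals of order $\sqrt{\log(p)/n}$.

\appendix
\section{Proof of main results}

We use two consequences of (A3). Integrating the tail bound gives, for affine $U$ and integers $m\ge1$,
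\[
\EE U(x)^{2m}\le c_0\,m!\,(2\nu_0^2\|U\|^2)^m\le m!\,(\nu\|U\|)^{2m}.
\]
By the Cauchy--Schwarz inequality, and by the power series of $\cosh$ together with $(2m)!\ge2^m(m!)^2$,
\begin{equation}\label{moments}
\EE|U(x)|^3\le\sqrt2\,\nu^2\|U\|^3,\qquad \EE\cosh U(x)\le e^{\nu^2\|U\|^2/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:bias}}

We have $F_h(u)=\EE F(u-hZ)$ and $f_h(u)=\EE f(u-hZ)$. Thus $f_h$ is $l_0$-Lipschitz, and $|f_h-f|\le l_0\kappa_2^{1/2}h\le\uf/4$. Put $d_h=l_0\kappa_2h^2/\uf$, so that $d_h\le\uf/(16l_0)$. Since $\EE Z=0$, Taylor's formula gives $|F_h-F|\le l_0\kappa_2h^2/2=\uf d_h/2$.

On the interval $[\alpha_k^*-d_h,\alpha_k^*+d_h]$ we have $f\ge15\uf/16$, and hence $f_h\ge11\uf/16$. The bound on $f$ shows that $F\le\tau_k-\uf d_h/2$ at the left endpoint and $F\ge\tau_k+\uf d_h/2$ at the right endpoint. Therefore $F_h$ takes the value $\tau_k$ in the interval. The solution is unique because $F_h$ is non-decreasing and has a positive derivative there. \qed

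\subsection{Proof of Proposition~\ref{prop:growth}}

Define
\[
\phi_k(\varepsilon,u)=\ell_{h,k}(\varepsilon-\alpha_{h,k}^*-u)-\ell_{h,k}(\varepsilon-\alpha_{h,k}^*),\qquad U_k(x)=\delta_k+x\T\Delta .
\]
Then
\begin{equation}\label{average}
\hat L(\theta)=\frac1q\sum_{k=1}^q\frac1n\sn\phi_k(\varepsilon_i,U_k(x_i)),\qquad \|\theta\|^2=\frac1q\sum_{k=1}^q\|U_k\|^2 .
\end{equation}
The map $u\mapsto\rho_\tau(a-u)$ has derivative $1(a<u)-\tau$ for $u\neq a$. By Fubini's theorem, Proposition~\ref{prop:bias} and the Lipschitz continuity of $f_h$,
\[
\EE\phi_k(\varepsilon,u)=\int_0^u\{F_h(\alpha_{h,k}^*+a)-\tau_k\}\,\mathrm da\ge\frac{11}{32}\uf u^2-\frac{l_0}6|u|^3 \qquad (u\in\RR).
\]
If $\|\theta\|\le R$, then $\|U_k\|\le\sqrt q\,R=\uf/(8l_0\nu^2)$. Since $\varepsilon$ is independent of $x$, \eqref{moments} gives
\[
\EE\phi_k(\varepsilon,U_k(x))\ge\Big(\frac{11}{32}-\frac{\sqrt2}{48}\Big)\uf\,\|U_k\|^2\ge\frac5{16}\uf\,\|U_k\|^2 .
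\]
Averaging over $k$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:dev}}

Set
\[
\mu=\frac{\uf}{16},\qquad b^2=\frac{\nu^2\sigma_x^2}{\gamma_pn},\qquad T=8b^2(s+z),\qquad \Phi(u)=(\mu u-T)_+ .
\]
For $U(x)=d+x\T\Delta$, define the offset $J(U)=\mu\|U\|^2+\lambda_0\|\Delta_{\cS^c}\|_1$ and the average $\GG(U)=n^{-1}\sn e_iU(x_i)$. Here the $e_i$ are independent uniform signs, independent of the data. Let
\[
W=\sup_\theta\big\{L(\theta)-\hat L(\theta)-\mu\|\theta\|^2-\lambda_0\|\Delta_{\cS^c}\|_1\big\},\qquad
V=\sup_U\{2\GG(U)-J(U)\},
\]
where $U$ ranges over all affine functions. The quadratic term makes every supremum in this proof finite. We show that $\EE\Phi(W)\le\EE\Phi(V)$, and then bound $V$ explicitly.

\medskip\noindent\emph{Step 1: comparison.}
Fix $k$, write $\varphi_i(U)=\phi_k(\varepsilon_i,U(x_i))$, and let
\[
W_k=\sup_U\Big\{\frac1n\sn\big(\EE\varphi_i(U)-\varphi_i(U)\big)-J(U)\Big\}.
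\]
Let $\varphi_i'$ be built from an independent copy of the sample. Since $\Phi$ is convex and non-decreasing,
\begin{align*}
\EE\Phi(W_k)&\le\EE\Phi\Big(\sup_U\Big\{\frac1n\sn e_i(\varphi_i'-\varphi_i)(U)-J(U)\Big\}\Big)\\
&\le\EE\Phi\Big(\sup_U\Big\{\frac2n\sn e_i\varphi_i(U)-J(U)\Big\}\Big).
\end{align*}
The first line uses Jensen's inequality and the symmetry of $\varphi_i'-\varphi_i$. The second holds because the first supremum is at most the average of two variables, each distributed as the second supremum.

We now replace $\varphi_i(U)$ by $U(x_i)$, one index at a time. Condition on everything except $e_i$, and collect the terms that do not involve $e_i$, including $-J(U)$, in $g(U)$. Put
\[
A_\pm=\sup_U\{g(U)\pm\tfrac2n\varphi_i(U)\},\qquad D_\pm=\sup_U\{g(U)\pm\tfrac2nU(x_i)\}.
\]
From $|\varphi_i(U)|\le|U(x_i)|$ we get $\max(A_+,A_-)\le\max(D_+,D_-)$. The Lipschitz property also gives
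\[
A_++A_-\le\sup_{U,U'}\{g(U)+g(U')+\tfrac2n|U(x_i)-U'(x_i)|\}=D_++D_- .
\]
Since
\[
\Phi(A_+)+\Phi(A_-)=\max\{0,\ \mu\max(A_+,A_-)-T,\ \mu(A_++A_-)-2T\},
\]
and likewise for $D_\pm$, the replacement cannot decrease the expectation. After $n$ replacements, $\EE\Phi(W_k)\le\EE\Phi(V)$. By \eqref{average}, $W\le q^{-1}\sum_kW_k$, so convexity yields $\EE\Phi(W)\le\EE\Phi(V)$.

\medskip\noindent\emph{Step 2: maximization.}
Give the affine functions the inner product $\EE\{U(x)U'(x)\}$. Let $\psi_0,\dots,\psi_s$ be an orthonormal basis for the span of the constant function and the coordinate functions indexed by $\cS$. For $j\notin\cS$, let $\chi_j$ be the component of the $j$-th coordinate function orthogonal to this span, so that $\|\chi_j\|\le\sigma_x$. Every $U=d+x\T\Delta$ can be written as
\[
U=\sum_{l=0}^su_l\psi_l+\sum_{j\notin\cS}\Delta_j\chi_j,\qquad\text{with}\quad\|U\|^2\ge\sum_{l=0}^su_l^2+\gamma_p\sum_{j\notin\cS}\Delta_j^2 .
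\]
The inequality holds because the two sums are orthogonal, and the slope vector of the second agrees with $\Delta$ on $\cS^c$. Put $\xi_l=\GG(\psi_l)$ and $\zeta_j=\GG(\chi_j)/\sqrt{\gamma_p}$. Then
\[
2\GG(U)-J(U)\le\sum_{l=0}^s(2\xi_lu_l-\mu u_l^2)+\sum_{j\notin\cS}\big\{(2\sqrt{\gamma_p}\,|\zeta_j|-\lambda_0)|\Delta_j|-\mu\gamma_p\Delta_j^2\big\}.
\]
Maximizing each term separately, and using $\lambda_0^2/(4\gamma_p)=8b^2\log(2p)$, we obtain
\begin{equation}\label{V}
\mu V\le\|\xi\|_2^2+\sum_{j\notin\cS}\Big(|\zeta_j|-\frac{\lambda_0}{2\sqrt{\gamma_p}}\Big)_+^2
\le\|\xi\|_2^2+\sum_{j\notin\cS}\big\{\zeta_j^2-8b^2\log(2p)\big\}_+ .
\end{equation}

\medskip\noindent\emph{Step 3: expectation.}
By \eqref{moments}, $\EE e^{\GG(U)}=\{\EE\cosh(U(x)/n)\}^n\le e^{\nu^2\|U\|^2/(2n)}$. Let $Y\in\RR^m$ be either $\xi$, with $m=s+1$, or one of the $\zeta_j$, with $m=1$. In both cases $\EE e^{a\T Y}\le e^{b^2\|a\|_2^2/2}$ for all $a\in\RR^m$. If $N$ is an independent standard Gaussian vector in $\RR^m$, then
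\[
\EE e^{\|Y\|_2^2/(4b^2)}=\EE e^{N\T Y/(\sqrt2\,b)}\le\EE e^{\|N\|_2^2/4}=2^{m/2}.
\]
As $a_+\le e^a$ for real $a$, it follows that $\EE(\|Y\|_2^2-u)_+\le4b^2\,2^{m/2}e^{-u/(4b^2)}$ for every $u$. Applying this to each term of \eqref{V} gives
\[
\EE\Phi(W)\le\EE\Phi(V)\le4b^2\Big\{2^{(s+1)/2}e^{-2(s+z)}+\frac{\sqrt2\,p}{(2p)^2}\Big\}\le4b^2\Big\{e^{-(s+z)}+\frac1{2p}\Big\}.
\]
By Markov's inequality, $\Phi(W)\le4b^2$ with probability at least $1-1/(2p)-e^{-(s+z)}$. In that case
\[
W\le\frac{T+4b^2}{\mu}\le\frac{192\,b^2(s+z)}{\uf}\le\frac{\uf}4\ro(z)^2,
\]
which is \eqref{dev}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\ro=\ro(z)$ and $\hat\theta=(\hat\alpha-\alpha_h^*,\hat\beta-\beta^*)$. The function
\[
H(\theta)=\hat L(\theta)+\sum_{j=1}^pw_j(|\beta_j^*+\Delta_j|-|\beta_j^*|)
\]
is convex, vanishes at $0$ and is minimized at $\hat\theta$. Hence $H\le0$ on the segment $[0,\hat\theta]$.

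The $j$-th summand is at least $-w_j|\Delta_j|$ for $j\in\cS$, and it equals $w_j|\Delta_j|$ for $j\notin\cS$. For $\|\theta\|\le R$, Proposition~\ref{prop:growth} and \eqref{dev} therefore give
\[
H(\theta)\ge\frac{\uf}4(\|\theta\|^2-\ro^2)-\sum_{j=1}^pv_j|\Delta_j|
\ge\frac{\uf}4\big\{\|\theta\|(\|\theta\|-B+\ro)-\ro^2\big\}.
\]
The second inequality uses Cauchy--Schwarz and $\|\Delta\|_2\le\|\theta\|/\sqrt{\gamma_p}$. Since $B\ge\ro$, the right side is positive when $\|\theta\|>B$. So the segment has no point with $B<\|\theta\|\le R$, and this forces $\|\hat\theta\|\le B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

First let $0\le z\le\log(2p)$, and suppose that $\cE_z$ occurs. In both parts $\lambda\ge\lambda_0$. As $s+z\le2s\log(2p)$, we have $\ro(z)\le\frac74\rl$.

At $t=1$ all weights equal $\lambda$, so $\|v\|_2=\sqrt s\,\lambda$. Lemma~\ref{lem:step} applies with $B=\ro(z)+\rl<3\rl\le R$ and gives
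\begin{equation}\label{first}
\|\theta^1\|\le\ro(z)+\rl .
\end{equation}
Taking $z=\log(2p)$, for which $\PP(\cE_z)\ge1-1/p$, proves (i).

For (ii), let $t\ge2$ and $\Delta=\hat\beta^{t-1}-\beta^*$. We claim that the weights of step $t$ satisfy
\begin{equation}\label{weights}
v_j\le|\Delta_j|/a_0\qquad\text{for every }j.
\end{equation}
There are three cases.
\begin{itemize}
\item If $|\Delta_j|\ge a_0\lambda$, the claim follows from $v_j\le\lambda$.
\item If $|\Delta_j|<a_0\lambda$ and $j\in\cS$, then $|\hat\beta_j^{t-1}|>a_*\lambda$. Hence $v_j=w_j=0$.
\item If $|\Delta_j|<a_0\lambda$ and $j\notin\cS$, then $w_j\ge P'(a_0)\lambda\ge\lambda_0$. Hence $v_j=0$.
\end{itemize}
By \eqref{weights}, $\|v\|_2\le\|\theta^{t-1}\|/(a_0\sqrt{\gamma_p})$. Thus at step $t$ the quantity $B$ of Lemma~\ref{lem:step} is at most $\ro(z)+\eta\|\theta^{t-1}\|$.

Let $B_t$ denote the right side of \eqref{path}. Then $B_t=\ro(z)+\eta B_{t-1}$, and $B_t<3\rl/(1-\eta)\le R$ by \eqref{conds}. Since $\|\theta^1\|\le B_1$ by \eqref{first}, the lemma gives $\|\theta^t\|\le B_t$ for all $t$ by induction. This proves \eqref{path} for $z\le\log(2p)$. For larger $z$, use the case $z=\log(2p)$, which gives a smaller bound with probability at least $1-1/p$.

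Finally, for $t$ in the stated range, $\eta^{t-1}\rl\le\rl/\sqrt{\log(2p)}\le(\lambda/\lambda_0)\ro(z)$. Hence $\|\theta^t\|\le C\ro(z)$. The bounds \eqref{final} now follow from the definition of $\|\theta^t\|$ and Proposition~\ref{prop:bias}. \qed

\end{document}
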